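# Bell Nonlocality and Keyless Data Transmission over Arbitrarily Varying Quantum Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A jammer that can imitate the sender prevents communication without shared randomness. We determine when the sender can escape this attack by entangling her own signals. Our model is the finite-dimensional arbitrarily varying quantum channel under the average error criterion, with a jammer that neither knows the message nor entangles its actions. We prove that codewords of entanglement depth $k$ have zero capacity exactly when the jammer has a single-use imitation strategy that admits a local hidden variable model for $k$ parties. For every $k$ and every even $d$, we obtain a channel with input dimension $d$ and classical output whose capacity is zero at depth $k$, but positive and at least $\log d-2$ at depth $k+1$. For qubit inputs, and for jammers with at most four letters, we obtain a single-letter criterion for zero capacity. We show that its validity for all channels is equivalent to an open problem on entanglement annihilation, which we do not solve. Finally, we consider a balanced beam splitter with photon-number cutoffs, the jammer's being at least the sender's. There, separable codewords have zero capacity, while entangled pairs of pulses have positive capacity however large the jammer's cutoff is.

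## 1 Introduction

The arbitrarily varying channel (AVC) of [1] describes communication in the presence of a jammer. Its capacity $C$ without shared randomness is either zero or equal to the randomness-assisted capacity $\bar C$ [2]. It vanishes exactly when the channel is *symmetrizable*, that is, when the jammer can pose as a second sender [3, 4]. The same holds for classical-quantum channels [5].

For arbitrarily varying quantum channels (AVQCs), codewords may be entangled across channel uses. The known criterion therefore consists of infinitely many conditions: $C=0$ if and only if the channel is $l$-symmetrizable for every block length $l$ [6]. To our knowledge, no channel was known for which the conditions with $l>1$ matter. Situations in which they do not matter appear in [7, 8].

Nötzel and Seitz [9, 10] recently asked how communication could ever begin over a symmetrizable channel. Their sender transmits one half of a correlated two-mode state through a jammed beam splitter and measures the other half. The resulting codewords are mixtures of product states. Accordingly, it is observed in [9] that classical correlations serve equally well, and that the states conditioned on the measurement can exceed the power limit. In the earlier work [11], entanglement does give an advantage against a jammer, but it is shared in advance between two senders.

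This leaves the following question: *When can a single sender, who shares nothing with the receiver, use entanglement to communicate over a jammed channel on which every separable code fails?*

We show that the answer is given by Bell nonlocality. A jammer may be able to imitate each signal separately. To imitate an entangled codeword it must also reproduce the correlations between the signals, and it has only classical randomness for this purpose. Its random choices thus form a local hidden variable model. We prove that the existence of such a model is the only obstruction to communication, and that imitation strategies acting on long blocks can always be replaced by a tensor power of one single-use strategy.

Three consequences follow.

- No finite number of the conditions in [6] suffices, even for a qubit input, a classical output and four jamming letters.
- For qubit inputs, and for at most four jamming letters, the whole sequence of conditions is equivalent to the single-letter condition called qc-symmetrizability in [7].
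- On the beam splitter, entanglement is necessary and sufficient for communication in an explicit range of parameters. The sender's photon limit is one that no conditional state can violate.

The second consequence rests on a theorem of Müller-Hermes, Reeb and Wolf [12]. Our use of it parallels the proof by Plávala, Gühne and Quintino [13] that incompatible qubit measurements produce multipartite nonlocality; see also [14].

## 2 System Model and Result

**System Model.** Hilbert spaces are finite-dimensional, except for the optical modes in Definition 6. We write $\mathcal L(A)$ for the operators and $\mathcal D(A)$ for the states on $A$. Logarithms are to base two.

**Definition 1 (AVQC).** An AVQC is a nonempty compact set $\{\mathcal N_s\}_{s\in\mathbf S}$ of channels from $A$ to $B$. The elements of $\mathbf S$ are the jammer's letters. Its attacks on $n$ channel uses form the compact convex set
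$$\mathcal K_n:=\operatorname{conv}\{\mathcal N_{s_1}\otimes\dots\otimes\mathcal N_{s_n}:s^n\in\mathbf S^n\}.$$

**Definition 2 (Codes of depth $k$).** Let $k\in\mathbb N\cup\{\infty\}$. Let $\mathcal D_{n,k}$ be the convex hull of the states on $A^{\otimes n}$ that factorize over some partition of the $n$ uses into groups of size at most $k$. A deterministic code of depth $k$ consists of states $\rho_1,\dots,\rho_M\in\mathcal D_{n,k}$ and a POVM $D_1,\dots,D_M$ on $B^{\otimes n}$. Its error is
$$\lambda=\max_{\mathcal N\in\mathcal K_n}\frac1M\sum_{m=1}^M\operatorname{tr}[(\mathbb 1-D_m)\mathcal N(\rho_m)].$$
A randomness-assisted code is a finite family of such codes, whose error is averaged over the family before the maximum is taken. A rate $R$ is achievable if there are codes with $\lambda_n\to0$ and $\liminf\frac1n\log M_n\ge R$. The suprema of the achievable rates are $C_k$ and $\bar C_k$, respectively.

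Thus $C_1$ is the capacity with separable codewords, and $C:=C_\infty$ is the unrestricted capacity.

**Definition 3 (Forgery).** A *forgery* is a linear map $\Lambda:\mathcal L(A\otimes A)\to\mathcal L(B)$ such that
$$T(\rho):=\Lambda(\,\cdot\otimes\rho)\in\mathcal K_1\quad\text{and}\quad T'(\rho):=\Lambda(\rho\otimes\cdot\,)\in\mathcal K_1\qquad\text{for all }\rho\in\mathcal D(A).$$
A linear map $T$ with values in the span of $\mathcal K_1$ is *$k$-local* if $T^{\otimes k}(\rho)\in\mathcal K_k$ for all $k$-partite states $\rho$. It is *$\infty$-local* if this holds for every $k\in\mathbb N$. A forgery is $k$-local if both $T$ and $T'$ are.

**Remark 1.** The output $\Lambda(\rho\otimes\rho')$ has two explanations: either $\rho$ was sent and $\rho'$ imitated, or the reverse. A decomposition
$$T^{\otimes k}(\rho)=\sum p(s^k)\,\mathcal N_{s_1}\otimes\dots\otimes\mathcal N_{s_k}$$
is a local hidden variable model for $k$ parties who each hold the device $T$. Discarding parties shows that $k$-locality implies $j$-locality for $j\le k$. Hence a $k$-local $T$ satisfies $T^{\otimes n}(\mathcal D_{n,k})\subset\mathcal K_n$ for all $n$.

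**Definition 4.** An AVQC is *qc-symmetrizable* [7] if there are finitely many letters $s$ and a POVM $\{M_s\}$ on $A$ with
$$\sum_s\operatorname{tr}(M_s\rho')\,\mathcal N_s(\rho)=\sum_s\operatorname{tr}(M_s\rho)\,\mathcal N_s(\rho')\qquad\text{for all }\rho,\rho'\in\mathcal D(A).$$
A linear map $\Phi:\mathcal L(A)\to\mathcal L(A')$ is *annihilating* if, for every $n$ and every state $\rho$, the operator $\Phi^{\otimes n}(\rho)$ is a sum of $n$-fold tensor products of positive operators. It is *entanglement breaking* if $\Phi=\sum_j\operatorname{tr}(M_j\,\cdot\,)\sigma_j$ with $M_j,\sigma_j\ge0$.

**Definition 5 (Bell channel).** Let $\{E_{a|x}\}_a$, $x\in\mathbf X$, be finitely many finite POVMs on $A_0$, with not all $E_{a|x}$ proportional to $\mathbb 1$. Let $L\ge1$. The associated *Bell channel* has input $A_0\otimes\mathbb C^L$. A jamming letter is a pair $(f,m')$, where $f$ assigns an outcome to each setting and $m'\in[L]$.

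The channel draws independent uniform settings $x,x'$. It measures $A_0$ with setting $x$, obtaining $a$, and measures $\mathbb C^L$ in the standard basis, obtaining $m$. It outputs the *unordered* pair
$$\{(x,a,m),\ (x',f(x'),m')\}.$$

The measurements are *$k$-party nonlocal* if, for some state $\rho$, the behavior $\operatorname{tr}[\rho\,E_{a_1|x_1}\otimes\dots\otimes E_{a_k|x_k}]$ violates a Bell inequality.

**Definition 6 (Beam splitter).** The receiver obtains the mode $c=\sqrt\eta\,a+\sqrt{1-\eta}\,b$, where $0<\eta<1$. The sender's mode $a$ is restricted to the span of the Fock states $|0\rangle,\dots,|E\rangle$, where $E\ge1$. In each use the jammer chooses a state $\sigma$ of the mode $b$, which defines a channel $\mathcal N_\sigma$.

- In the *cutoff model*, $\sigma$ is any state with at most $P$ photons.
- In the *mean energy model*, $\sigma$ is any state with $\operatorname{tr}(\sigma b^\dagger b)\le P$.

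Codes are as in Definition 2.

We can now state the result.

**Theorem 1.** *The following statements hold.*

1. *For every AVQC and every $k\in\mathbb N\cup\{\infty\}$, we have $C_k=0$ if and only if there is a $k$-local forgery. Otherwise $C_k=\bar C_k$.*
2. *If $\dim A=2$ or $|\mathbf S|\le4$, then $C=0$ if and only if the AVQC is qc-symmetrizable.*
3. *For $k\in\mathbb N$, a Bell channel has $C_k>0$ if and only if its measurements are $k$-party nonlocal. In that case $C_k\ge\log L-1$.*
4. *For all $k,L\ge1$ there is an AVQC with input dimension $d=2L$, classical output and $4L$ letters such that $C_k=0<C_{k+1}$ and $C_{k+1}\ge\log d-2$.*
5. *Fix $d$. The equivalence in property 2 holds for all AVQCs with $\dim A=d$ if and only if every annihilating map defined on $\mathcal L(\mathbb C^d)$ is entanglement breaking.*
6. *For the beam splitter:*
   - *(a) In the cutoff model, $C_2>0$ for every $P$, while $C_1=0$ if $\eta\le\frac12$ and $P\ge E$.*
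   - *(b) In the mean energy model, $C>0$ if $(1-\eta)P<\eta(E+1)$, while $C_1=0$ if $\eta\le\frac12$ and $(1-\eta)P\ge\eta E$.*

**Remark 2.** The channels in property 4 are $l$-symmetrizable for all $l\le k$ and still have positive capacity. They begin with a fixed measurement, so for a fixed jamming letter entangled codewords would be useless [15]. Remark 2 of [8] suggests that $l=1$ suffices for channels of this form. Property 4 shows that this needs the stronger hypothesis of [8, Theorem 2].

**Remark 3.** For finite $\mathbf S$, the criterion in property 2 is a semidefinite feasibility problem. We do not decide it for the remaining channels. Whether annihilating maps are entanglement breaking for $d\ge3$ is, to our knowledge, open [12, 13].

**Remark 4.** The mean energy model admits all the displaced thermal jamming states of [9]. At $\eta=\frac12$ it gives $C_1=0<C$ for $E\le P<E+1$. Unlike [9], we do not restrict the receiver to homodyne detection. It is essential that the jammer cannot entangle its pulses, since it could otherwise send a second codeword.

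### Proof of property 1

**A local forgery prevents communication.** Let $\Lambda$ be $k$-local, and take a code of depth $k$ with $M\ge2$. Put $\tau_{mm'}=\Lambda^{\otimes n}(\rho_m\otimes\rho_{m'})$. By Remark 1, this state arises from $\rho_m$ under the attack $T^{\otimes n}(\rho_{m'})\in\mathcal K_n$. It also arises from $\rho_{m'}$ under the attack $T'^{\otimes n}(\rho_m)\in\mathcal K_n$. Averaging over each of these two families of attacks, as in [3], gives
$$2\lambda\ge\frac1{M^2}\sum_{m,m'}\operatorname{tr}[(2\cdot\mathbb 1-D_m-D_{m'})\tau_{mm'}]\ge\frac{M-1}{M}\ge\frac12 .$$
Hence $C_k=0$.

**Block forgeries.** Conversely, assume $C_k=0$. Let $\mathcal F_n$ be the set of linear maps $\Lambda:\mathcal L(A^{\otimes n}\otimes A^{\otimes n})\to\mathcal L(B^{\otimes n})$ with
$$\Lambda(\,\cdot\otimes\rho)\in\mathcal K_n,\qquad\Lambda(\rho\otimes\cdot\,)\in\mathcal K_n\qquad\text{for all }\rho\in\mathcal D_{n,k}.$$
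This set is compact, convex and invariant under permutations of the $n$ uses. We first show that it is nonempty.

Fix a finite POVM $\{Y_y\}_{y\in\mathbf Y}$ that spans $\mathcal L(B)$, and write $Y_{y^n}$ for tensor products of its elements. Given $\rho_1,\dots,\rho_r\in\mathcal D_{n,k}$, consider the classical AVC
$$w_{\mathcal N}(y^n|i)=\operatorname{tr}[Y_{y^n}\mathcal N(\rho_i)],\qquad\mathcal N\in\mathcal K_n .$$
Its codes yield codes of depth $k$ for the AVQC, so its capacity is zero. By Lemma 1 there are $\mathcal N_1,\dots,\mathcal N_r\in\mathcal K_n$ with $\mathcal N_i(\rho_j)=\mathcal N_j(\rho_i)$ for all $i,j$.

Since $\mathcal K_n$ is compact, Tychonoff's theorem gives a family $(\mathcal N_\rho)_{\rho\in\mathcal D_{n,k}}$ in $\mathcal K_n$ with $\mathcal N_\rho(\rho')=\mathcal N_{\rho'}(\rho)$ for all $\rho,\rho'\in\mathcal D_{n,k}$. This expression is affine in each argument, and $\mathcal D_{n,k}$ spans $\mathcal L(A^{\otimes n})$. It therefore extends to an element of $\mathcal F_n$.

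**Conditioning.** Fix finitely many states $\{\tau_x\}_{x\in\mathbf I}$ that span $\mathcal L(A)$, and put $\mathbf Z=\mathbf I\times\mathbf I\times\mathbf Y$. To $\Lambda\in\mathcal F_n$ we assign the probability distribution
$$p_\Lambda(x^n,x'^n,y^n)=|\mathbf I|^{-2n}\operatorname{tr}[Y_{y^n}\Lambda(\tau_{x^n}\otimes\tau_{x'^n})]$$
on $\mathbf Z^n$. The same formula defines an injective linear map on all linear $\Lambda$, and this map respects tensor products. Let $\mathcal P_n$ be the image of $\mathcal F_n$.

We claim that conditioning a member of $\mathcal P_{n+1}$ on its last coordinate gives a member of $\mathcal P_n$. For $\Lambda\in\mathcal F_{n+1}$ and $z=(x,x',y)$, put
$$\Lambda_z(X\otimes X')=\operatorname{tr}_{B_{n+1}}\big[(\mathbb 1\otimes Y_y)\,\Lambda\big((X\otimes\tau_x)\otimes(X'\otimes\tau_{x'})\big)\big].$$
Let $\rho'\in\mathcal D_{n,k}$. Then $\rho'\otimes\tau_{x'}\in\mathcal D_{n+1,k}$, so $\Lambda(\,\cdot\otimes(\rho'\otimes\tau_{x'}))$ is a mixture of product channels with some weights $w(s^{n+1})$. Consequently
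$$\Lambda_z(\,\cdot\otimes\rho')=\sum w(s^{n+1})\operatorname{tr}[Y_y\mathcal N_{s_{n+1}}(\tau_x)]\;\mathcal N_{s_1}\otimes\dots\otimes\mathcal N_{s_n}$$
lies in $c(\rho')\mathcal K_n$ for some $c(\rho')\ge0$. In the same way, $\Lambda_z(\rho\otimes\cdot\,)\in c'(\rho)\mathcal K_n$ for $\rho\in\mathcal D_{n,k}$.

Taking traces gives $c(\rho')=\operatorname{tr}\Lambda_z(\rho\otimes\rho')=c'(\rho)$, so both equal one constant $c$. The symbol $z$ has probability $c|\mathbf I|^{-2}$. If $c>0$, then $\Lambda_z/c\in\mathcal F_n$, and $p_{\Lambda_z/c}$ is the conditional distribution. This proves the claim. By convexity, marginals of members of $\mathcal P_{n+1}$ also lie in $\mathcal P_n$.

**Reduction to a single use.** We now argue as in de Finetti theorems for non-signalling boxes [16]. Choose a permutation-invariant member of each $\mathcal P_m$. Along a subsequence, all their marginals converge. This gives an exchangeable sequence $Z_1,Z_2,\dots$ such that the law of $Z^n=(Z_1,\dots,Z_n)$ lies in $\mathcal P_n$ for every $n$.

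By de Finetti's theorem, the $Z_i$ are conditionally i.i.d. given a random distribution $Q$, which is the almost sure limit of their empirical distributions. In particular, $Q$ is determined by $Z_{n+1},Z_{n+2},\dots$. Martingale convergence gives, almost surely,
$$Q^{\otimes n}=\lim_{m\to\infty}\Pr(Z^n=\cdot\mid Z_{n+1},\dots,Z_{n+m}).$$
Each term on the right lies in $\mathcal P_n$ by the claim, and $\mathcal P_n$ is closed. So there is a realization of $Q$ with $Q^{\otimes n}\in\mathcal P_n$ for all $n$. Write $Q=p_\Lambda$ with $\Lambda\in\mathcal F_1$. Injectivity gives $\Lambda^{\otimes n}\in\mathcal F_n$ for all $n$, so $\Lambda$ is a $k$-local forgery.

**The value of a positive capacity.** Let $C_k>0$. We use the elimination technique of [2]. Fix $\lambda>0$, and take a randomness-assisted code of depth $k$, length $n$ and error at most $\lambda$. Take also a deterministic code of depth $k$ and length $O(\log n)$ with $\Gamma\ge n^2$ messages and error $o(1)$.

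Draw $\Gamma$ members of the assisted code independently. The AVQC has a $\lambda/n$-net in diamond norm of size polynomial in $n$, which gives $2^{O(n\log n)}$ jamming sequences. For each of them, the mean error of the drawn codes exceeds $2\lambda$ with probability at most $e^{-2\lambda^2n^2}$, by Hoeffding's inequality. For large $n$, some draw therefore has mean error at most $3\lambda$ against all attacks.

We make the index of the drawn code part of the message and send it first, using the short code. The result is a deterministic code of depth $k$ with error at most $3\lambda+o(1)$ and no asymptotic loss of rate. Hence $C_k=\bar C_k$. ∎

### Proof of property 2

A qc-symmetrizing POVM defines a forgery with $T=T'=\sum_s\operatorname{tr}(M_s\,\cdot\,)\mathcal N_s$. This forgery is $\infty$-local, with hidden variable distribution $\operatorname{tr}[\rho\,M_{s_1}\otimes\dots\otimes M_{s_n}]$. So $C=0$, in any dimension.

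Conversely, let $C=0$. Property 1 gives an $\infty$-local forgery $\Lambda$. By Lemma 2, both $T$ and $T'$ have the form $\sum_s\operatorname{tr}(M_s\,\cdot\,)\mathcal N_s$ for a POVM. Hence so does $T''=\frac12(T+T')$. Moreover,
$$T''(\rho')(\rho)=\tfrac12\big[\Lambda(\rho\otimes\rho')+\Lambda(\rho'\otimes\rho)\big]$$
is symmetric in $\rho$ and $\rho'$. ∎

### Proof of property 3

A Bell channel has the form treated in Lemma 3. Here $\mathcal E$ is the measurement with outcome $(x,a,m)$, and $\mathcal Q$ is the set of distributions of $(x',f(x'),m')$. Every one-party behavior is a mixture of deterministic ones, so $\mathcal E(\rho)\in\mathcal Q_1$ for all states $\rho$.

By property 1 and Lemma 3, $C_k=0$ if and only if $\mathcal E^{\otimes k}(\rho)\in\mathcal Q_k$ for all $\rho$. If this holds, then discarding the labels $m^k$ gives a local hidden variable model for every state on $A_0^{\otimes k}$. Conversely, if such models exist, we apply them to the states conditioned on $m^k$ and obtain $\mathcal E^{\otimes k}(\rho)\in\mathcal Q_k$.

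For the rate, use shared randomness to draw $M$ independent uniform words from $[L]^n$. Send them on $\mathbb C^L$, with a fixed state on $A_0$. The receiver looks for the unique word whose letter, in every position, is one of the two received labels. The transmitted word always qualifies. Any other word qualifies with probability at most $(2/L)^n$. Thus $\bar C_1\ge\log L-1$, and $C_k>0$ implies $C_k=\bar C_k\ge\log L-1$. ∎

### Proof of property 4

Take the two qubit measurements $E_{\pm|x}=\frac12(\mathbb 1\pm v\sigma_x)$, $x=1,2$, where $\sigma_1,\sigma_2$ are Pauli matrices. By Lemma 4 there is a visibility $v\in(0,1]$ at which they are $(k+1)$-party nonlocal but not $k$-party nonlocal. Apply property 3 to their Bell channel, and note that $\log L-1=\log d-2$. ∎

### Proof of property 5

Suppose that every annihilating map on $\mathcal L(\mathbb C^d)$ is entanglement breaking, and hence completely positive. Then the first part of Lemma 2 shows that every $\infty$-local $T$ is given by a POVM. The proof of property 2 applies unchanged.

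Conversely, let $\Phi:\mathcal L(\mathbb C^d)\to\mathcal L(A')$ be annihilating but not entanglement breaking. Both properties survive if we add $\epsilon\operatorname{tr}(\cdot)\mathbb 1$ for small $\epsilon>0$, and if we then conjugate the input by $\Phi^*(\mathbb 1)^{-1/2}$. So we may assume that $\Phi$ preserves the trace.

Let $\mathcal Y$ be an informationally complete measurement on $A'$. Apply Lemma 3 with $\mathcal E=\mathcal Y\circ\Phi$ and $\mathcal Q=\mathcal Y(\mathcal D(A'))$. Here $\mathcal E$ is a measurement because $\Phi$ is positive, and it is not constant because $\Phi$ is not entanglement breaking.

Since $\Phi$ is annihilating, the forgery is $\infty$-local, so $C=0$. If the AVQC were qc-symmetrizable, we would have $\mathcal E=\sum_j\operatorname{tr}(M_j\,\cdot\,)\mathcal Y(\sigma_j)$ with states $\sigma_j$. Injectivity of $\mathcal Y$ would then make $\Phi$ entanglement breaking, a contradiction. ∎

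### Proof of property 6

**Separable codewords.** Let $\eta\le\frac12$, and let $\mathcal A_G$ be the pure-loss channel with transmissivity $G=\eta/(1-\eta)$. The state $\mathcal A_G(\rho')$ has at most $E$ photons and mean photon number at most $GE$. Under the stated hypotheses it is thus an admissible jamming state.

In terms of normally ordered characteristic functions, $\Lambda(\rho\otimes\rho')=\mathcal N_{\mathcal A_G(\rho')}(\rho)$ is given by $\chi_\rho(\sqrt\eta\,\xi)\,\chi_{\rho'}(\sqrt\eta\,\xi)$. This is symmetric, so $\Lambda$ is a forgery. The first step of the proof of property 1 does not use the dimension of $B$, and it gives $C_1=0$ in both models.

In what follows, $\omega$ is the vacuum and $\tau_{ij}=\mathcal N_\sigma(|i\rangle\langle j|)$ for $i,j\in\{0,1\}$.

**The cutoff model.** The output has at most $E+P$ photons, so property 1 applies. Suppose $C_2=0$. Let $\Lambda$ be a 2-local forgery, and write $T(\omega)=\mathcal N_\sigma$. For every two-mode state $\rho$,
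$$\mathcal N_\sigma^{\otimes2}(\rho)=\Lambda^{\otimes2}(\rho\otimes\omega^{\otimes2})=T'^{\otimes2}(\rho)(\omega^{\otimes2}).$$
The right side is separable, because $T'^{\otimes2}(\rho)\in\mathcal K_2$. We show that this fails for the input $|00\rangle+\epsilon|11\rangle$, whose unnormalized output is
$$\tau=\sum_{i,j}\epsilon^{i+j}\tau_{ij}\otimes\tau_{ij}.$$

Let $t$ be the largest number with $\langle t|\sigma|t\rangle>0$. Photon number conservation gives $\langle m|\tau_{ij}|m'\rangle=0$ unless $m\le t+i$ and $m'\le t+j$. It also gives
$$g:=\langle t+1|\tau_{10}|t\rangle=\sqrt{\eta(t+1)}\,(1-\eta)^t\,\langle t|\sigma|t\rangle>0,$$
since only the term in which all photons reach the receiver contributes. Therefore
$$\langle t+1,t+1|\tau|t,t\rangle=\epsilon g^2+O(\epsilon^2),$$
$$\langle t+1,t|\tau|t+1,t\rangle=\langle t,t+1|\tau|t,t+1\rangle=O(\epsilon^2).$$
For small $\epsilon>0$, the partial transpose of $\tau$ has a negative $2\times2$ principal minor on the vectors $|t+1,t\rangle$ and $|t,t+1\rangle$. So $\tau$ is entangled, a contradiction. Hence $C_2>0$.

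**The mean energy model.** Suppose $C=0$. Let $\Pi_l$ be the channel that keeps the component with at most $l$ photons and replaces the rest by the vacuum. The admissible jamming states form a convex set that is compact in trace norm. Hence the channels $\Pi_l\circ\mathcal N_\sigma$ form a finite-dimensional AVQC, and its capacity is zero. Let $\Lambda_l$ be an $\infty$-local forgery for it, and write $T_l(\omega)=\Pi_l\circ\mathcal N_{\sigma_l}$. For all states $\rho$,
$$\Pi_l\mathcal N_{\sigma_l}(\rho)=\Lambda_l(\rho\otimes\omega)=T_l'(\rho)(\omega).$$
This has two consequences.

- The right side is an output for vacuum input, so its mean photon number is at most $(1-\eta)P$.
- By Lemma 2, $T'_l$ is given by a POVM on the qubit spanned by $|0\rangle,|1\rangle$. So $\Pi_l\circ\mathcal N_{\sigma_l}$ is entanglement breaking on that qubit.

Pass to a subsequence with $\sigma_l\to\sigma$, and put $\nu=\operatorname{tr}(\sigma b^\dagger b)$. Then $\Pi_l\mathcal N_{\sigma_l}(X)\to\mathcal N_\sigma(X)$ in trace norm for every $X$. The mean photon number is lower semicontinuous, so the first consequence with $\rho=|E\rangle\langle E|$ gives
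$$\eta E+(1-\eta)\nu\le(1-\eta)P .$$
The second consequence gives, in the limit,
$$\begin{pmatrix}\tau_{00}&\tau_{10}\\ \tau_{01}&\tau_{11}\end{pmatrix}\ge0 .$$
Thus $\tau_{10}=\tau_{00}^{1/2}K\tau_{11}^{1/2}$ for a contraction $K$. The Cauchy–Schwarz inequality, used as in [17], yields
$$\eta=|\operatorname{tr}(c\,\tau_{10})|^2\le\operatorname{tr}(c^\dagger c\,\tau_{00})\operatorname{tr}\tau_{11}=(1-\eta)\nu .$$
Together these give $(1-\eta)P\ge\eta(E+1)$. ∎

## 3 Appendix

We prove the four lemmas used above.

**Lemma 1.** *Let $\mathcal W$ be a compact convex set of classical channels between finite alphabets. If the AVC $\mathcal W$ has zero deterministic capacity under the average error criterion, then there are $w_i\in\mathcal W$, one for each input $i$, with $w_i(\cdot|j)=w_j(\cdot|i)$ for all $i,j$.*

*Proof.* For the convex hull of finitely many channels this is [4, Theorem 1]. In general, enclose $\mathcal W$ in a polytope of channels within Hausdorff distance $\epsilon$. The polytope also has zero capacity, so it contains such a family. Let $\epsilon\to0$ along a subsequence on which these families converge. ∎

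The next lemma uses [12, Theorem 2]: *if $\Psi:\mathcal L(\mathbb C^2)\to\mathcal L(\mathbb C^m)$ is linear and $\Psi^{\otimes n}$ is positive for every $n$, then $\Psi$ or $\vartheta\circ\Psi$ is completely positive.* Here $\vartheta$ is the transposition.

**Lemma 2.** *Let $T$ be an $\infty$-local map from $\mathcal L(A_0)$ to the span of $\mathcal K_1$. Then either $T=\sum_s\operatorname{tr}(M_s\,\cdot\,)\mathcal N_s$ for a finite POVM, or there is an annihilating map on $\mathcal L(A_0)$ that is not completely positive. If $\dim A_0=2$ or $|\mathbf S|\le4$, the first alternative holds.*

*Proof.* The maps $\sum_s\operatorname{tr}(M_s\,\cdot\,)\mathcal N_s$ with $M_s\ge0$ form a convex cone. It is closed, being generated by a compact set whose convex hull does not contain $0$. If $T$ lies in this cone, then $\sum_sM_s=\mathbb 1$, because every $T(\rho)$ preserves the trace.

Otherwise, some real linear functional $\ell$ is nonnegative on the cone and negative at $T$. Define a linear map $W$ from the span of $\mathcal K_1$ to $\mathcal L(A_0)$ by
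$$\ell(\operatorname{tr}(M\,\cdot\,)\mathcal N)=\operatorname{tr}[M\,W(\mathcal N)].$$
Then $W(\mathcal N_s)\ge0$ for all $s$. So $W^{\otimes n}$ maps $\mathcal K_n$ to sums of products of positive operators, and $\Phi=W\circ T$ is annihilating. For an orthonormal Hermitian basis $\{H_j\}$ of $\mathcal L(A_0)$,
$$\operatorname{Tr}\Phi:=\sum_j\operatorname{tr}[H_j\Phi(H_j)]=\ell(T)<0 .$$
A completely positive map with Kraus operators $K_i$ has $\operatorname{Tr}\Phi=\sum_i|\operatorname{tr}K_i|^2\ge0$. Hence $\Phi$ is not completely positive.

*Qubit input.* Put $\Psi=\Phi\oplus(\vartheta\circ\Phi)$. Then $\Psi^{\otimes n}(\rho)$ is a direct sum of partial transposes of the separable operator $\Phi^{\otimes n}(\rho)$, so it is positive. But both $\Psi$ and $\vartheta\circ\Psi$ contain $\Phi$ as a block, so neither is completely positive. For $\dim A_0=2$ this contradicts [12].

*At most four letters.* If $\mathcal K_1$ is a simplex, the barycentric coordinates of $T(\rho)$ define the required POVM. The case $\dim A_0=1$ is trivial. Otherwise $\mathcal K_1$ is a quadrilateral, and we reduce to a qubit in a way familiar from [18].

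After relabelling, the only linear relation between the vertices is
$$\alpha_1\mathcal N_1+\alpha_2\mathcal N_2=\alpha_3\mathcal N_3+\alpha_4\mathcal N_4,\qquad\alpha_s>0 .$$
So $W$ is specified by four operators $W_s=\alpha_sW(\mathcal N_s)\ge0$ with $W_1+W_2=W_3+W_4=:\Sigma$. Write $W_1=\Sigma^{1/2}F\Sigma^{1/2}$ and $W_3=\Sigma^{1/2}F'\Sigma^{1/2}$ with $0\le F,F'\le\mathbb 1$. For fixed $\Sigma$, the number $\operatorname{Tr}(W\circ T)$ is affine in $(F,F')$. We may therefore take $F,F'$ to be projections while keeping it negative.

By Jordan's lemma, $A_0$ is an orthogonal sum of subspaces of dimension at most two that are invariant under $F$ and $F'$. This splits $W$ into a sum of maps of the same kind, each with values supported on a subspace of dimension at most two. One summand $\tilde W$ has $\operatorname{Tr}(\tilde W\circ T)<0$. Restricting $\tilde W\circ T$ to a qubit that supports its values leaves this trace unchanged. We obtain an annihilating qubit map that is not completely positive, which was excluded above. ∎

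For distributions $p,q$ on a finite set $\mathbf U$, let $p\odot q$ be the law of the unordered pair of independent samples from $p$ and $q$.

**Lemma 3.** *Let $\mathcal E$ be a nonconstant measurement with outcomes in $\mathbf U$. Let $\mathcal Q$ be a compact set of distributions on $\mathbf U$, and put $\mathcal Q_k=\operatorname{conv}\{q_1\otimes\dots\otimes q_k:q_j\in\mathcal Q\}$. Assume $\mathcal E(\rho)\in\mathcal Q_1$ for all states $\rho$. Then the AVQC*
$$\mathcal N_q(\rho)=\mathcal E(\rho)\odot q,\qquad q\in\mathcal Q,$$
*has exactly one forgery, namely $\Lambda(\rho\otimes\rho')=\mathcal E(\rho)\odot\mathcal E(\rho')$. It is $k$-local if and only if $\mathcal E^{\otimes k}(\rho)\in\mathcal Q_k$ for all states $\rho$. If the AVQC is qc-symmetrizable, then $\mathcal E=\sum_j\operatorname{tr}(M_j\,\cdot\,)q_j$ for a POVM and some $q_j\in\mathcal Q$.*

*Proof.* The generating polynomial of $p\odot q$ is $\big(\sum_up(u)t_u\big)\big(\sum_uq(u)t_u\big)$. Unique factorization, with both factors normalized at $t=(1,\dots,1)$, shows that $p\odot q$ determines the unordered pair $\{p,q\}$. Since the polynomial ring has no zero divisors, the linear map $q\mapsto\mathcal N_q$ is injective.

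The stated $\Lambda$ is clearly a forgery. For an arbitrary forgery, write $T(\rho')=\mathcal N_{q(\rho')}$ and $T'(\rho)=\mathcal N_{q'(\rho)}$ with $q(\rho'),q'(\rho)\in\mathcal Q_1$. Then
$$\{\mathcal E(\rho),q(\rho')\}=\{\mathcal E(\rho'),q'(\rho)\}.$$
Given $\rho'$, choose $\rho$ with $\mathcal E(\rho)\ne\mathcal E(\rho')$. It follows that $q(\rho')=\mathcal E(\rho')$, which proves uniqueness. Thus $T(\rho)=T'(\rho)=\mathcal N_{\mathcal E(\rho)}$. The remaining claims follow from the injectivity of $q\mapsto\mathcal N_q$ and of its tensor powers. ∎

**Lemma 4.** *There are numbers $1=v_1>v_2>\dots>2^{-1/2}$ such that, for $v\in[0,1]$, the measurements $\frac12(\mathbb 1\pm v\sigma_x)$, $x=1,2$, are $k$-party nonlocal if and only if $v>v_k$.*

*Proof.* Encode a deterministic strategy $f:\{1,2\}\to\{\pm1\}$ as
$$z=\frac{f(1)+if(2)}{1+i}\in\mathbf G:=\{1,i,-1,-i\}.$$
A $k$-party Bell inequality is then a function $\beta\ge0$ on $\mathbf G^k$ that is, in each variable, a linear combination of $1,z,\bar z$. We normalize its mean to one, so that these functions form a compact set.

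Put $S=|0\rangle\langle1|$. Define $B_\beta(t_1,\dots,t_k)$ by substituting $\mathbb 1,\ t_jS,\ t_jS^\dagger$ on qubit $j$ for $1,\ z_j,\ \bar z_j$. After a change of the phase of $|1\rangle$, the Bell operator of our measurements is $B_\beta(r,\dots,r)$ with $r=\sqrt2\,v$. Let $r_k$ be the largest $r\ge0$ for which this operator is positive semidefinite for every $\beta$.

We have $r_1=\sqrt2$, and $r_k\le r_1$ for all $k$. The operator $B_\beta$ is affine in each $t_j$, and setting $t_j=0$ amounts to averaging $\beta$ over $z_j$. Expanding in all variables gives
$$B_\beta(\theta r_k,\dots,\theta r_k)\ge(1-\theta)^k\,\mathbb 1\qquad(0\le\theta\le1).\tag{1}$$
So the measurements are $k$-party nonlocal exactly for $r>r_k$. It remains to prove $1<r_{k+1}<r_k$ and to set $v_k=r_k/\sqrt2$.

*The bound $r_k>1$.* With $u_z=|0\rangle+z|1\rangle$, one checks that
$$B_\beta(1,\dots,1)=4^{-k}\sum_{z^k}\beta(z^k)\bigotimes_j|u_{z_j}\rangle\langle u_{z_j}| .$$
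For every nonzero inequality $\beta$, the vectors $\bigotimes_ju_{z_j}$ with $\beta(z^k)>0$ span the whole space. Indeed, $h(z_1)=\sum_{z_2,\dots,z_k}\beta(z^k)$ satisfies $h(1)+h(-1)=h(i)+h(-i)>0$. So $\beta(z_1,\cdot)$ is nonzero for at least two values of $z_1$. The two corresponding vectors $u_{z_1}$ span $\mathbb C^2$, and the assertion follows by induction on $k$.Thus $B_\beta(1,\dots,1)$ is positive definite for every $\beta$. Compactness gives $r_k>1$.

*The bound $r_{k+1}<r_k$.* We use induction and a recursion in the spirit of [19]. By compactness and the maximality of $r_k$, there are $\beta$ and a unit vector $\psi$ with $\langle\psi|B_\beta(r_k,\dots,r_k)|\psi\rangle=0$. Consider the affine function
$$\varphi(t)=\langle\psi|B_\beta(t,r_k,\dots,r_k)|\psi\rangle .$$
We have $\varphi(0)>0$. For $k=1$ this holds because $\varphi(0)=1$. For $k>1$ it follows from (1) for $k-1$ parties and the induction hypothesis $r_k<r_{k-1}$. Since $\varphi(r_k)=0$ and $r_k^2>r_k$, we obtain $\varphi(r_k^2)<0$.

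Because $\mathbf G$ is a group,
$$\beta'(z_0,z_1,\dots,z_k)=\beta(z_0z_1,z_2,\dots,z_k)$$
is a Bell inequality for $k+1$ parties. Let $V|j\rangle=|jj\rangle$ and $\psi'=(V\otimes\mathbb 1)\psi$. From $V^\dagger(S\otimes S)V=S$ we get
$$\langle\psi'|B_{\beta'}(r_k,\dots,r_k)|\psi'\rangle=\varphi(r_k^2)<0 .$$
Hence $r_{k+1}<r_k$. ∎

## References

[1] D. Blackwell, L. Breiman, A. J. Thomasian. The capacities of certain channel classes under random coding. *Ann. Math. Statist.* 31:558–567, 1960.

[2] R. Ahlswede. Elimination of correlation in random codes for arbitrarily varying channels. *Z. Wahrsch. Verw. Gebiete* 44:159–175, 1978.

[3] T. Ericson. Exponential error bounds for random codes in the arbitrarily varying channel. *IEEE Trans. Inf. Theory* 31:42–48, 1985.

[4] I. Csiszár, P. Narayan. The capacity of the arbitrarily varying channel revisited: positivity, constraints. *IEEE Trans. Inf. Theory* 34:181–193, 1988.

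[5] R. Ahlswede, V. Blinovsky. Classical capacity of classical-quantum arbitrarily varying channels. *IEEE Trans. Inf. Theory* 53:526–533, 2007.

[6] R. Ahlswede, I. Bjelaković, H. Boche, J. Nötzel. Quantum capacity under adversarial quantum noise: arbitrarily varying quantum channels. *Commun. Math. Phys.* 317:103–156, 2013.

[7] R. Ahlswede, I. Bjelaković, H. Boche, J. Nötzel. Entanglement transmission over arbitrarily varying quantum channels. arXiv:1004.5551, 2010.

[8] H. Boche, J. Nötzel. Positivity, discontinuity, finite resources, and nonzero error for arbitrarily varying quantum channels. *J. Math. Phys.* 55:122201, 2014. Numbering as in arXiv:1401.5360.

[9] J. Nötzel, F. Seitz. Transmitting correlation for data transmission over the bosonic arbitrarily varying channel. arXiv:2603.02078, 2026.

[10] J. Nötzel, F. Seitz. Entanglement enabled data transmission over an arbitrarily varying channel. arXiv:2605.00132, 2026.

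[11] J. Nötzel. Entanglement-enabled communication. arXiv:1910.03796, 2019.

[12] A. Müller-Hermes, D. Reeb, M. M. Wolf. Positivity of linear maps under tensor powers. *J. Math. Phys.* 57:015202, 2016. Numbering as in arXiv:1502.05630.

[13] M. Plávala, O. Gühne, M. T. Quintino. All incompatible measurements on qubits lead to multiparticle Bell nonlocality. arXiv:2403.10564, 2024.

[14] G. Aubrun, A. Müller-Hermes. Annihilating entanglement between cones. *Commun. Math. Phys.* 400, 2023.

[15] P. W. Shor. Additivity of the classical capacity of entanglement-breaking quantum channels. *J. Math. Phys.* 43:4334–4340, 2002.

[16] J. Barrett, M. Leifer. The de Finetti theorem for test spaces. *New J. Phys.* 11:033024, 2009.

[17] M. Hillery, M. S. Zubairy. Entanglement conditions for two-mode states. *Phys. Rev. Lett.* 96:050503, 2006.

[18] M. M. Wolf, D. Pérez-García, C. Fernández. Measurements incompatible in quantum theory cannot be measured jointly in any other no-signaling theory. *Phys. Rev. Lett.* 103:230402, 2009.

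[19] N. D. Mermin. Extreme quantum entanglement in a superposition of macroscopically distinct states. *Phys. Rev. Lett.* 65:1838–1840, 1990.
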